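# Inference in a Fixed Finite-State Model under Binary Equality Constraints Is Either Polynomial or #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalities between distant positions are a simple way to impose repetition on a generated sequence. Rivaud, Pachet and Roy proved that they make inference in Markov models #P-hard when the model is part of the input. In applications the model is learned once, and only the equalities change. We determine which fixed models are hard. For every finite-state model with algebraic weights, exact inference under equality constraints is either polynomial or #P-hard, and an algorithm tells which. This covers Markov chains of any order, hidden Markov models, and their combinations with a fixed regular constraint. Probabilistic models on the polynomial side can be sampled without bias. The proof extends the Cai–Chen dichotomy for counting CSPs from complex weights to non-commuting weights, taken in any finite-dimensional associative algebra over the algebraic numbers. We also show that a stationary hidden Markov model with an irreducible aperiodic hidden chain is #P-hard unless its output is a finitely dependent Markov chain of finite order.

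**Keywords.** Markov model, Weighted automaton, Equality, Counting CSP, Dichotomy.

## 1 Introduction

Music and text repeat themselves in ways that local statistical models do not reproduce. One remedy is to condition the model on hard constraints. For regular constraints this can be done exactly in polynomial time [14]. For equalities between positions, Rivaud, Pachet and Roy [16] showed that inference is #P-hard, and they gave some tractable configurations of equalities (see also [15]). Their reduction builds a new model for each instance. It does not say whether a given model supports all configurations.

The closest results concern counting CSPs. A dichotomy between polynomial time and #P-hardness was proved for relations by Bulatov [2] and by Dyer and Richerby [7], and for complex weights by Cai and Chen [5]. Liu and Meng [12] recently showed that the Cai–Chen criterion is decidable. A dichotomy for Holant problems has also been announced [18].

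These theorems classify a different problem, because they allow arbitrarily many independent copies of a model. We have one sequence, and one hidden state that runs through all its positions in order. For example, pick a coin of bias 1/3 or 2/3 at random and toss it repeatedly. Under any equalities, inference amounts to adding two products. Yet the law of two tosses is proportional to $\left(\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right)$, whose counting CSP is #P-hard [4].

Our problem is a counting CSP whose weights are matrices, multiplied in a prescribed order. We prove a dichotomy for all such problems with algebraic entries. The corresponding passage to non-commuting entries for the determinant is due to Chien, Harsha, Sinclair and Srinivasan [6] and Bläser [1]. We use the hardness theorem of [5] and adapt its algorithm. The main new step, Proposition 5, extracts enough scalar constraints from a single matrix product to determine that product.

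## 2 Finite-State Models under Binary Equality Constraints

Let $D$ be an alphabet of size $d\ge2$, and let $\mathbb K\subset\mathbb C$ be the field of algebraic numbers. Each problem below involves finitely many fixed numbers, so its arithmetic takes place in a fixed number field. Reductions are polynomial-time Turing reductions.

A *finite-state model* is a function
$$f(a_1\cdots a_n)=\alpha M_{a_1}\cdots M_{a_n}\beta ,$$
where $\alpha$ is a row, $\beta$ is a column, and the $M_a$ are square matrices, all over $\mathbb K$. Markov chains of any order and hidden Markov models have this form. So does the product of such a function with the indicator of a regular language.

A *pattern* $w$ is a word made of variables and letters. A repeated variable expresses equalities, and a letter prescribes a value. Put $Z_f(w)=\sum_\sigma f(\sigma w)$, where $\sigma$ ranges over the assignments of letters to the variables. The problem $\mathrm{Inf}(f)$ is to compute $Z_f(w)$ from $w$. Its restriction to patterns without letters is $\mathrm{Norm}(f)$.

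**Theorem 1.** *For every fixed finite-state model $f$ with algebraic weights, each of $\mathrm{Inf}(f)$ and $\mathrm{Norm}(f)$ is solvable in polynomial time or is #P-hard. There is an algorithm that, given $f$, returns a correct verdict for each.*

Suppose that $f$ takes nonnegative rational values. The conditional law of the next letter is a ratio of values of $Z_f$. A polynomial algorithm for $\mathrm{Inf}(f)$ therefore gives an exact sampler running in expected polynomial time. Conversely, dividing $f(x)$ by the conditional probabilities along a possible output $x$ gives $Z_f(w)$. So Theorem 1 also classifies the computation of the steps of an unbiased random walk.

### 2.1 Ordered Counting CSPs

Let $\mathcal F$ be a finite set of functions $D^k\to A$, with arities $k\ge0$. Here $A$ is a finite-dimensional associative unital $\mathbb K$-algebra, which we may assume is generated by the values of these functions. An instance of $\mathrm{Ord}(\mathcal F)$ consists of a set of variables and a word $w=F_1(s_1)\cdots F_n(s_n)$, where $F_j\in\mathcal F$ and $s_j$ is a tuple of variables and letters. The output is
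$$Z(w)=\sum_\sigma F_1(\sigma s_1)\cdots F_n(\sigma s_n)\in A .$$
A bounded number of fixed elements of $A$ can be inserted in $w$ at the cost of a bounded number of calls, since each is a linear combination of products of values.

**Lemma 1.** *Let $\lambda$ be a linear map on $A$. The computation of $\lambda(Z(w))$ is equivalent to an effectively constructible problem $\mathrm{Ord}(\mathcal F')$. The same holds for its restriction to instances without letters.*

*Proof.* Consider the ideal $I=\{z:\lambda(azb)=0\text{ for all }a,b\in A\}$. The class of $Z(w)$ modulo $I$ determines $\lambda(Z(w))$. Conversely, it is determined by the values $\lambda(aZ(w)b)$ for $a,b$ in a basis. So we take $\mathcal F'$ to be $\mathcal F$ modulo $I$.

For the second claim, let $\pi$ range over the permutations of $D$. Put $\bar F(x)=(F(\pi x))_\pi\in A^{d!}$ and $\bar\lambda((z_\pi)_\pi)=\sum_\pi\lambda(z_\pi)$. The resulting problem, with letters allowed, asks for $\sum_\pi\lambda(Z(w^\pi))$, where $w^\pi$ is $w$ with its letters permuted. When $w$ has no letters, this is $d!\,\lambda(Z(w))$.

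Conversely, replace each letter $a$ by a new variable $y_a$. The sum over $\pi$ becomes a sum over $y$ weighted by $\prod_{a<b}(1-[y_a=y_b])$. Expanding this product and merging equal variables gives a bounded number of instances without letters. Now apply the first claim. ∎

Taking $\mathcal F=\{a\mapsto M_a\}$ and $\lambda(z)=\alpha z\beta$, we see that it suffices to classify the problems $\mathrm{Ord}(\mathcal F)$. We assume $A\neq0$.

### 2.2 The Criterion

A *language* $\mathcal L$ is a set of scalar functions $D^k\to\mathbb K$ with $k\ge 1$. It *expresses* the functions obtained by applying members of $\mathcal L$ to tuples of variables, multiplying, and summing out some variables. Unused variables are allowed. For finite $\mathcal L$, the problem $\#\mathrm{CSP}(\mathcal L)$ is to compute the sum over all variables.

A *Mal'tsev operation* is a map $m:D^3\to D$ with $m(a,b,b)=m(b,b,a)=a$. It acts on tuples coordinatewise. The *rows* of a function $Y$ of arity $n\ge2$ are the vectors $Y(x,\cdot)\in\mathbb K^D$ for $x\in D^{n-1}$. We call $Y$ *$m$-tame* if it satisfies the following conditions, of which only the first applies in arity one.

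- **(T1)** The support of $Y$ is closed under $m$.
- **(T2)** The nonzero rows lie on at most $d$ lines through the origin.
- **(T3)** The set of pairs $(x,y)$ whose rows are nonzero and proportional is closed under $m$.

A language is *tame* if there is one $m$ for which all the functions it expresses are $m$-tame. There are finitely many $m$, so a language that is not tame has a finite subset that is not tame.

**Theorem A (Cai and Chen [5]).** *For a finite language $\mathcal G$, the problem $\#\mathrm{CSP}(\mathcal G)$ is #P-hard in each of these cases:*

*(a) $\mathcal G$ is not tame;*

*(b) $\mathcal G$ expresses a nonnegative function with two non-proportional rows whose supports meet.*

Conditions (T1) and (T3) form their Mal'tsev condition, and (T2) follows from their Block Orthogonality condition. Part (b) is their block-rank-one lemma, which rests on [4].

By the Wedderburn–Malcev theorem,
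$$A=(S_1\times\dots\times S_t)\oplus J,$$
where each $S_i$ is a full matrix algebra and $J$ is an ideal with $J^\nu=0$ for some $\nu$. Let $1_i$ be the unit of $S_i$. The projections $\rho_i:A\to S_i$ are homomorphisms. A nonempty set $C$ of indices is *linked* if it has an ordering $i_1,\dots,i_r$ with
$$1_{i_1}A\,1_{i_2}A\cdots A\,1_{i_r}\ne0 .$$
This notion comes from the theory of polynomial identities [8].

Let $\tau=(\tau_i)$ consist of a nonzero linear form on each $S_i$. The language $\mathcal L_C(\tau)$ consists of binary equality and all functions
$$\tau_i\rho_i\big(F_1(s_1)\cdots F_n(s_n)\big),\qquad i\in C,\quad F_j\in\mathcal F,$$
in which some variable occurs and none occurs twice.

**Theorem 2.** *If there is a $\tau$ such that $\mathcal L_C(\tau)$ is tame for every linked $C$, then $\mathrm{Ord}(\mathcal F)$ is solvable in polynomial time. Otherwise it is #P-hard. There is an algorithm that, given $\mathcal F$, returns a correct verdict of polynomial time or #P-hardness.*

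Theorem 1 follows by Lemma 1. Section 3 proves the hardness statement, Section 4 gives the polynomial algorithm, and Section 5 computes the verdict. Section 6 treats specific cases.

## 3 Complexity of the Inference Problem

### 3.1 Interpolation

Fix a finite-dimensional $\mathbb K$-space $\mathcal V$, an element $H$, and linear maps $T_1,\dots,T_s$ on $\mathcal V$. The *orbit* consists of $H$ and its images under products of the $T_j$. We call $G\in\mathcal V$ a *limit* of the orbit if every homogeneous polynomial that vanishes on the orbit vanishes at $G$. The next lemma is a form of the usual interpolation method.

**Lemma 2.** *Let $G$ be a fixed limit. In time polynomial in $n$ one can find orbit elements $H_l$, given by products of polynomial length, and scalars $c_l$, such that $P(G)=\sum_l c_lP(H_l)$ for every homogeneous polynomial $P$ of degree $n$.*

*Proof.* By duality, $G$ is a limit exactly when, for every $n$, the tensor $G^{\otimes n}$ lies in the span of the $n$-th tensor powers of the orbit. These tensors are symmetric, so they have at most $(n+1)^{\dim\mathcal V}$ distinct coordinates. Starting from $H$, apply the $T_j$ to the elements already kept, and keep a result when its tensor power enlarges the span. This yields a basis in polynomial time. Solving a linear system gives the $c_l$. ∎

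We use two kinds of limits.

- **(L1)** An element of $\mathcal V$ that is a Euclidean limit of scalar multiples of orbit elements is a limit.
- **(L2)** If $T$ is invertible on an invariant subspace containing $H$, then each $T^{-j}H$ is a limit of the orbit under $T$. Indeed, on the $n$-th tensor power of that subspace, the inverse of $T^{\otimes n}$ is a polynomial in $T^{\otimes n}$.

### 3.2 Separating the Simple Factors

The problem $\mathrm{Joint}(C)$ takes one word $w_i$ over $\rho_i\mathcal F$ for each $i\in C$, all on a common set of variables. It asks for $\sum_\sigma\bigotimes_{i\in C}w_i(\sigma)$.

**Lemma 3.** *If $C$ is linked, then $\mathrm{Joint}(C)$ reduces to $\mathrm{Ord}(\mathcal F)$.*

*Proof.* Let the ordering of $C$ be $1,\dots,r$, and put $J^0=A$. Choose exponents $k_0,\dots,k_r$ of maximal sum such that
$$J^{k_0}1_1J^{k_1}\cdots1_rJ^{k_r}\ne0 .$$
Choose $a_j\in J^{k_j}$ with $a_01_1a_1\cdots1_ra_r\neq0$. If $z_i\in1_iA1_i$, then $z_i-\rho_i(z_i)\in1_iJ1_i$. By maximality,
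$$a_0z_1a_1\cdots z_ra_r=a_0\rho_1(z_1)a_1\cdots\rho_r(z_r)a_r. \tag{1}$$

The right side defines a nonzero multilinear map on $S_1\times\dots\times S_r$. It therefore has a value $c\ne0$ at some tuple of matrix units $E^{(i)}_{g_ih_i}$. Read $w_i$ as a word over $\mathcal F$ and take
$$z_i=E^{(i)}_{g_iu_i}\,w_i(\sigma)\,E^{(i)}_{v_ih_i}.$$
Then (1) equals $c\prod_i\rho_i(w_i(\sigma))_{u_iv_i}$. Summing over $\sigma$ gives any chosen coordinate of the answer, and only a bounded number of elements were inserted. ∎

### 3.3 From Matrices to Scalars

Fix a factor $S=S_i$. The *derived functions* form the smallest class of $S$-valued functions that contains $\rho_i\mathcal F$ and the scalar matrices, and is closed under two rules.

- **Gadget.** Multiply derived functions applied to variables and letters, and sum out some variables.
- **Limit.** Given derived functions $H(x)$, $L(x,y)$ and $R(x,y)$, take a limit of the orbit of $H$ under the map $(TX)(x)=\sum_yL(x,y)X(x)R(x,y)$.

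A *derived constant* is a derived function of arity zero. Every value of a derived function is one.

**Lemma 4.** *Let $C$ be linked, and let $p_i\in S_i$ be nonzero for $i\in C$. Let $\mathcal G$ be a finite language. Suppose that each $\phi\in\mathcal G$ satisfies $p_iG(x)=\phi(x)p_i$ for some $i\in C$ and some derived function $G$ over $S_i$. Then $\#\mathrm{CSP}(\mathcal G\cup\{=\})$ reduces to $\mathrm{Ord}(\mathcal F)$.*

*Proof.* Allowing finitely many derived functions in the words $w_i$ does not change the complexity of $\mathrm{Joint}(C)$. To see this, remove them in reverse order of derivation. Scalars factor out. A gadget is substituted, with fresh summed variables at each use. If a limit $G$ occurs $n$ times, each coordinate of the answer is a homogeneous polynomial of degree $n$ in the table of $G$. Lemma 2 then replaces $G$ by functions $T^jH$, which are gadgets of polynomial size.

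Given a scalar instance, remove its equalities by merging variables. For each constraint $\phi(s)$, append the corresponding $G(s)$ to $w_i$. Multiplying the answer on the left by $\bigotimes p_i$ gives the required sum times $\bigotimes p_i$. Lemma 3 completes the reduction. ∎

If some derived constant $p$ has rank one, then $pHp=\operatorname{tr}(pH)\,p$, and Lemma 4 applies to the functions $\operatorname{tr}(pH)$. Gadgets need not produce such a matrix. For instance, products and sums of real quaternions, viewed as complex $2\times2$ matrices, are zero or invertible. The next proposition reaches the same conclusion in all cases.

**Proposition 5.** *There is a nonzero $p\in S$ such that, for every derived function $H$, some derived function $G$ satisfies*
$$pG(x)=\operatorname{tr}(pH(x))\,p\quad\text{for all }x .$$

*Proof.* Write $S=\mathrm{End}(V)$. Products of values of $\rho_i\mathcal F$ span $S$, so the derived constants span $S$.

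*Step 1: a minimal idempotent.* Let $g_0$ be a nonzero derived constant of least rank $r$. Choose a derived constant $u$ such that $g=g_0u$ has nonzero trace. Then $g^2\ne0$, so $g$ and $g^2$ both have rank $r$. Hence $V=\operatorname{im}g\oplus\ker g$. Let $e$ be the projection on the first summand along the second. Left multiplication by $g$ is invertible on $eSe$, so $e$ is derived by (L2).

Call a derived function a *corner function* if its values lie in $eSe=\mathrm{End}(eV)$. By minimality of $r$, its nonzero values are invertible in $eSe$. For a corner function $H$, let $H^-$ be its pointwise inverse on its support, and zero elsewhere. Then $H^-$ is derived: apply (L2) with $j=2$ to $X\mapsto HX$, on the $eSe$-valued functions that vanish outside the support of $H$. In particular, the nonzero derived constants in $eSe$ form a group $\Gamma$. It contains the nonzero multiples of $e$, and it spans $eSe$.

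*Step 2: an invariant inner product.* We claim that the eigenvalues of any $h\in\Gamma$ on $eV$ have equal moduli. Otherwise $\det(h^j/\|h^j\|)\to0$, with determinants taken on $eV$. A subsequence of $h^j/\|h^j\|$ then converges to a nonzero singular complex matrix that satisfies all homogeneous equations of the orbit. By the Nullstellensatz, there is such a matrix over $\mathbb K$. It is a nonzero derived constant of rank less than $r$, a contradiction.

We now use Burnside's trace argument. Let $\Gamma_1\subset\Gamma$ be the subgroup of determinant one. Its traces have modulus at most $r$, and it contains a basis $h_1,\dots,h_{r^2}$ of $eSe$. The forms $X\mapsto\operatorname{tr}(Xh_j)$ are coordinates on $eSe$, so $\Gamma_1$ is bounded. Its closure is a compact group, which preserves a Hermitian inner product on $eV\otimes\mathbb C$. Every element of $\Gamma$ is a scalar multiple of an element of $\Gamma_1$. Conjugation by elements of $\Gamma$ is therefore unitary for the associated Hilbert–Schmidt norm.

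*Step 3: averaging.* Let $B$ be the span of all values of those corner functions that take the value $e$ somewhere. If $U_1$ and $U_2$ are such functions, so is $U_1(y_1)U_2(y_2)$. Its values include those of $U_1$, those of $U_2$, and their products. Thus $B$ is an algebra with unit $e$, and it is spanned by the values of a single such function $U$. Let $B'$ be the commutant of $B$ in $eSe$, and put
$$TX=\frac1{|\operatorname{supp}U|}\sum_yU(y)\,X\,U^-(y).$$

Over $\mathbb C$, this is an average of unitary maps that fix $B'$ pointwise, and one of them is the identity. So $T$ preserves the orthogonal complement of $B'$. If $\|TX\|=\|X\|$, then all terms of the average equal $X$, and $X$ commutes with $B$. Hence $T$ is a strict contraction on that complement.

It follows that $T^j$ converges to a projection $\Pi$ onto $B'$. This projection is defined over $\mathbb K$, since it projects on $\ker(T-1)$ along $\operatorname{im}(T-1)$. By (L1), applying $\Pi$ pointwise takes corner functions to corner functions.

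*Step 4: the matrix $p$.* The algebra $B\cap B'$ is commutative and contains $e$. Let $p\in B\cap B'$ be a common eigenvector for its action on itself. Then $p\neq0$, and $pz\in\mathbb Kp$ for every $z\in B\cap B'$.

Let $H$ be derived, and put $H_0=\Pi(eHe)$. Since $p$ commutes with the values of $U$, we have $\operatorname{tr}(p\,TX)=\operatorname{tr}(pX)$ for $X\in eSe$. Since also $p=epe$,
$$\operatorname{tr}(pH(x))=\operatorname{tr}(pH_0(x)).$$

If $H_0=0$, take $G=0$. Otherwise let $\gamma$ be a nonzero value of $H_0$, and put $z(x)=H_0(x)\gamma^{-1}$. This corner function takes the value $e$, so its values lie in $B$ by the definition of $B$. They also lie in $B'$, because $H_0(x)$ and $\gamma^{-1}$ do. Therefore $pz(x)=\phi(x)p$ for a scalar function $\phi$, and
$$\operatorname{tr}(pH(x))=\operatorname{tr}(pz(x)\gamma)=\phi(x)\operatorname{tr}(p\gamma).$$
The function $G=\operatorname{tr}(p\gamma)\,z$ has the required property. ∎

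*Proof of hardness in Theorem 2.* Choose $p_i\in S_i$ by Proposition 5, and put $\tau_i(X)=\operatorname{tr}(p_iX)$. By hypothesis, $\mathcal L_C(\tau)$ is not tame for some linked $C$. It has a finite subset that is not tame. The counting CSP of that subset is #P-hard by Theorem A. It reduces to $\mathrm{Ord}(\mathcal F)$ by Proposition 5 and Lemma 4. ∎

## 4 Exact Inference with an Elimination Approach

The members of $\mathcal L_C(\tau)$ have unbounded arity, so the tractability theorem of [5] does not apply directly. We adapt its method of eliminating one variable at a time.

### 4.1 Frames

Let $R\subseteq D^n$ be closed under a Mal'tsev operation $m$. A *fork* is a triple $(j,a,b)$ for which two tuples of $R$ agree before position $j$ and carry $a$ and $b$ at position $j$. We allow $a=b$. A *frame* consists of one such pair of tuples for each fork.

We use two facts of Bulatov and Dalmau [3]. First, a frame generates $R$ under $m$. Second, from a frame and a prefix $u$, one can compute in polynomial time a frame of the set of tuples of $R$ that begin with $u$. In particular, one can test membership in $R$. For related work on the decision problem with constraints given by automata, see [11].

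**Lemma 6.** *Suppose we have a frame of $R$ and can evaluate a map $\kappa$ on $R$ with at most $d^2$ values. Assume that $\kappa(m(x,y,z))$ depends only on $\kappa(x),\kappa(y),\kappa(z)$. With polynomially many steps and evaluations, we can list the values of $\kappa$, and compute a frame of any union $R_0$ of fibres that is closed under $m$.*

*Proof.* Given generators of an $m$-closed subset of $R$ and a position $j$, we can find a representative for every value of $x\mapsto(x_j,\kappa(x))$ on that subset. Keep one generator for each value, and apply $m$ to the kept tuples until no new value appears. At most $d^3$ tuples are kept.

For each $(j,a)$, use this procedure to find $x\in R_0$ with $x_j=a$, if there is one. Then apply it to the tuples of $R$ that share the first $j-1$ letters of $x$. For each $b$, look among them for an element of $R_0$ with $j$-th letter $b$. No fork is missed: if $y,z\in R_0$ witness $(j,a,b)$, then $m(x,y,z)$ is such an element. ∎

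### 4.2 Marginalizing under Equalities

**Proposition 7.** *Fix a tame language $\mathcal L$ that contains equality, and a number field. Suppose we are given matrices over this field such that the scalar function*
$$\Psi(x)=W_1(x_1)\cdots W_n(x_n)$$
*is expressed by $\mathcal L$. The sum of $\Psi$ over the tuples satisfying any given binary equalities can be computed in polynomial time.*

*Proof.* A nonzero point of a matrix product of this form, if there is one, can be found by the basis method of [17]. Going from left to right, keep a set of prefixes whose row vectors form a basis for the rows of all prefixes.

A triple $(j,a,b)$ is a fork of $\operatorname{supp}\Psi$ exactly when $\Psi(uav)\Psi(ubv')\ne0$ for some $u,v,v'$. This expression is again a matrix product, with layers $W_l(u_l)^{\otimes2}$, then $W_j(a)\otimes W_j(b)$, then $W_l(v_l)\otimes W_l(v'_l)$. We thus obtain a frame of $\operatorname{supp}\Psi$. We impose each equality $x_j=x_l$ by Lemma 6, with $\kappa(x)=(x_j,x_l)$.

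Let $Y_n$ be $\Psi$ times the indicators of the equalities. Let $Y_k$ be its sum over the last $n-k$ variables. All these functions are $m$-tame for one fixed $m$. We have a frame of $\operatorname{supp}Y_n$ and can evaluate $Y_n$. Algorithm 1 does the rest.

**Algorithm 1: Eliminating variables**

1. For $k=n,\dots,2$:
   - Truncate the frame of $\operatorname{supp}Y_k$ to get a frame of its projection $R$ on the first $k-1$ positions.
   - For $x\in R$, define $\kappa(x)$ as the row $Y_k(x,\cdot)$, scaled so that its first nonzero entry is $1$.
   - Store the values of $\kappa$ and a frame of each fibre.
   - Compute a frame of the union of those fibres whose value has nonzero coordinate sum. This union is $\operatorname{supp}Y_{k-1}$.
2. Return $\sum_aY_1(a)$.

Conditions (T2) and (T3) give the hypotheses on $\kappa$ in Lemma 6. Each fibre is closed under $m$, by (T3) and $m(x,x,x)=x$. The support of $Y_{k-1}$ is closed by (T1).

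To evaluate $Y_{k-1}(x)$, test $x$ against the stored frames. If it lies in no fibre, the value is zero. If it lies in the fibre of $v$, and $a$ is the first nonzero position of $v$, then
$$Y_{k-1}(x)=Y_k(x,a)\sum_bv_b .$$
This makes only one recursive call. Each evaluation therefore costs at most $nd$ membership tests and one evaluation of $Y_n$. The numbers involved are values of the $Y_k$ or ratios of such values, and have polynomial size. ∎

*Proof of tractability in Theorem 2.* Split each $F\in\mathcal F$ into $\sum_i\rho_iF$ and a part with values in $J$, and expand the input word. As in [6], the terms with $\nu$ or more factors in $J$ vanish. Enumerate the $h<\nu$ positions of these factors and the values of the variables they contain. This leaves polynomially many sums of the form
$$\sum_\sigma\rho_{i_0}(w_0(\sigma))\,c_1\,\rho_{i_1}(w_1(\sigma))\cdots c_h\,\rho_{i_h}(w_h(\sigma)),\qquad c_l\in J. \tag{2}$$
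Such a sum vanishes unless $1_{i_0}A\cdots A1_{i_h}\ne0$. In that case $C=\{i_0,\dots,i_h\}$ is linked, as we see by deleting repeated indices.

Consider the forms $X\mapsto\tau_i(\rho_i(a)X\rho_i(b))$, where $a$ and $b$ are products of values of $\mathcal F$. Their common kernel is a proper ideal of $S_i$, hence zero. So each matrix entry on $S_i$ is a fixed linear combination of these forms.

Each coordinate of (2) is therefore a combination of boundedly many sums
$$\sum_\sigma\prod_l\tau_{i_l}\rho_{i_l}\big(a_l\,w_l(\sigma)\,b_l\big).$$
Factors without variables, and variables that do not occur, contribute known scalars. Give each remaining occurrence of a variable its own name, and record the repetitions as equalities. The product is now expressed by $\mathcal L_C(\tau)$. It has the matrix form of Proposition 7 with bounded width: the state need only record a matrix position and the arguments read so far of the current function. That proposition computes the sum. ∎

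## 5 Deciding Which Case Holds

We run two searches in parallel, one for a certificate of tractability and one for a certificate of hardness. The reduction to bounded arity and the use of automorphisms of powers follow [7, 12] and rest on an argument of Lovász [13]. Here they must handle an infinite language and unknown forms $\tau_i$. The decomposition of $A$ and its linked sets are computable.

### 5.1 Bounded Arity

Put $b=\max(8,d+1)$ and $k=d^b+1$. A failure of $m$-tameness involves at most $b$ rows. Merge the argument positions that carry the same column of letters in these row indices, and pad with unused arguments. The failure persists. So it suffices to examine the set $\mathcal M(\mathcal L)$ of $k$-ary functions expressed by $\mathcal L$.

This set is a monoid under pointwise product, and it contains the constant $d$. Let $X(\mathcal L)\subseteq\mathbb K^{D^k}$ be its Zariski closure. Monomials are characters of the monoid, and distinct characters are linearly independent. So $X(\mathcal L)$ is defined by binomials
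$$Y(x^1)\cdots Y(x^s)-Y(y^1)\cdots Y(y^s), \tag{3}$$
where the constant $d$ forces the two degrees to agree. By Hilbert's basis theorem, finitely many suffice.

**Lemma 8.** *If the values of $\mathcal L$ lie in a number field $K$, then $X(\mathcal L)$ is the closure of a finitely generated submonoid of $\mathcal M(\mathcal L)$.*

*Proof.* There are finitely many supports, so consider the semigroup of members with one given support. By independence of characters, the closure of any nonempty subsemigroup is determined by the lattice of multiplicative relations among its nonzero coordinates. As generators are added, these lattices decrease, and their rank stabilizes. From then on they have the same saturation $\Lambda$. Each contains $\omega\Lambda$, where $\omega$ is the number of roots of unity in $K$. Hence the lattices stabilize too. ∎

**Lemma 9.** *Given $\tau$, $C$ and a binomial (3), one can decide whether it vanishes on $\mathcal M(\mathcal L_C(\tau))$.*

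*Proof.* Put $E=D^s$. For $\phi\in\mathcal L_C(\tau)$, let $\phi^{(s)}$ be the function over $E$ obtained by multiplying $\phi$ over the $s$ coordinates. Read $(x^1,\dots,x^s)$ and $(y^1,\dots,y^s)$ as tuples $\xi,\eta\in E^k$. The two terms of (3) are the values at $\xi$ and $\eta$ of the expression defining $Y$, interpreted over $E$.

We claim that (3) vanishes exactly when some permutation of $E$ maps $\xi$ to $\eta$ and preserves every $\phi^{(s)}$. Sufficiency follows by changing the summed variables.

For necessity, note that equality over $E$ is among the $\phi^{(s)}$. So $\xi$ and $\eta$ have the same pattern of equal entries, and by linearity we may also use disequalities. Add one summed variable for each element of $E$ missing from $\xi$. Force these variables to differ from one another and from the free variables. For every product $\chi$ of constraints we obtain
$$\sum_{\xi'}\chi(\xi')=\sum_{\eta'}\chi(\eta'),$$
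where $\xi'$ ranges over the extensions of $\xi$ by a listing of its missing elements, and likewise for $\eta'$. Each extension defines a character of the monoid of such products. By independence of characters, some $\xi'$ and some $\eta'$ define the same one. The map $\xi'_j\mapsto\eta'_j$ is the required permutation.

It remains to test each permutation. For each $i\in C$, one weighted automaton computes all the corresponding $\phi^{(s)}$. Its input symbols are members of $\mathcal F$ whose arguments are fixed letters or elements of $E$. It multiplies in $S_i^{\otimes s}$ and outputs through $\tau_i^{\otimes s}$. Preservation means that this automaton is equivalent to its copy with $E$ permuted, which is decidable [17]. ∎

### 5.2 The Two Searches

The first search enumerates $\tau$ together with, for each linked $C$, a Mal'tsev operation $m$ and finitely many binomials (3). It checks by Lemma 9 that the binomials vanish on $\mathcal M(\mathcal L_C(\tau))$. It checks by quantifier elimination over $\mathbb K$ that all their common zeros are $m$-tame. On success, Section 4 gives a polynomial algorithm.

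The second search enumerates:

- data $C$, $(p_i)$ and $\mathcal G$ as in Lemma 4, with derivations of the functions $G$;
- finitely many $k$-ary functions expressed by $\mathcal G\cup\{=\}$;
- for each Mal'tsev operation $m$, a function $Y_m$ that is not $m$-tame and is a limit of the orbit of $1$ under multiplication by those functions.

These data can be checked. The Zariski closure of a finitely generated semigroup of algebraic matrices is computable [9]. Adding the generators $\mathrm{Id}$ and $2\,\mathrm{Id}$ and using elimination, we can decide whether a point is a limit.

On success, the language $\{Y_m\}_m$ is not tame, so its counting CSP is #P-hard. It reduces to $\#\mathrm{CSP}(\mathcal G\cup\{=\})$ by Lemma 2, and then to $\mathrm{Ord}(\mathcal F)$ by Lemma 4.

Finally, one of the searches succeeds. Take $\tau_i(X)=\operatorname{tr}(p_iX)$ with $p_i$ from Proposition 5. If each linked $C$ has an $m$ for which all points of $X(\mathcal L_C(\tau))$ are $m$-tame, the first search succeeds. Otherwise, for some linked $C$, this variety contains for every $m$ a point $Y_m$ that is not $m$-tame. Lemma 8 and Proposition 5 then supply the remaining data of the second search. This completes the proofs of Theorems 1 and 2. ∎

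## 6 Specific Cases

### 6.1 Ergodic Hidden Markov Models

Suppose the $M_a$ are nonnegative and rational, and $P=\sum_aM_a$ is stochastic, irreducible and aperiodic. Let $\alpha$ be its stationary law and let $\beta$ be the all-ones column. The output is *finitely dependent* if, for some $g$, any two blocks separated by $g$ positions are independent.

**Theorem 3.** *For such a model, $\mathrm{Norm}(f)$ is #P-hard unless the output is both finitely dependent and a Markov chain of finite order. If every word has positive probability, then $\mathrm{Inf}(f)$ is polynomial when the letters are independent, and $\mathrm{Norm}(f)$ is #P-hard otherwise.*

*Proof.* Let $f_\ell$ be the restriction of $f$ to words of length $\ell$. A run of $j$ fresh variables contributes $P^j$, which tends to $\beta\alpha$. By Lemma 2 we may insert $\beta\alpha$ between blocks, which makes them independent. Hence $\#\mathrm{CSP}(\{f_1,\dots,f_\ell\})$ reduces to $\mathrm{Norm}(f)$ for every $\ell$.

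By Theorem A we may now assume two things. The supports of all the $f_\ell$ are closed under one Mal'tsev operation $m$. In every function they express, rows whose supports meet are proportional. Call a word *possible* if it has positive probability.

Choose $g$ with $P^g>0$, and consider the function $(u,v,a)\mapsto\alpha M_uP^gM_vM_a\beta$, where $M_u$ is the product along $u$ and the lengths of $u$ and $v$ are fixed. For possible $u$ and $v$, the support of the row $(u,v)$ consists of the $a$ with $va$ possible. It does not depend on $u$. By proportionality, the conditional law of $a$ does not depend on $u$ either. The chain rule gives finite dependence.

Next, let $\theta_j$ be the set of pairs $(a,b)$ such that $za$ and $zb$ are possible for some $z$ of length $j$. These sets decrease, so they are constant from some index $j_0\ge1$ on. Let $|z|=j_0$, with $uz$ and $za$ possible. Choose $b$ with $uzb$ possible. Then $(b,a)\in\theta_{j_0}=\theta_{|uz|}$, so $yb$ and $ya$ are possible for some $y$ of length $|uz|$. It follows that
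$$m(uzb,\,yb,\,ya)=uza$$
is possible. Thus the support of the row $uz$ of $f_{|uz|+1}$ depends only on $z$. By proportionality and stationarity, so does the law of the next letter. The output is Markov of order $j_0$.

If every word is possible, all rows of each $f_\ell$ are proportional, so the letters are independent. For independent letters, $Z_f(w)$ factors over the variables. ∎

For an ordinary stationary chain with an irreducible aperiodic rational matrix $P$, finite dependence means that some power of $P$ has rank one. Every such chain with an eigenvalue other than $0$ and $1$ is therefore #P-hard. This includes every such chain with $\operatorname{tr}P\neq1$.

### 6.2 Left-to-Right Models

If all the $M_a$ are upper triangular, every $S_i$ has dimension one. The sums (2) then factor over the variables, and $\mathrm{Inf}(f)$ is polynomial. This covers fixed hidden Markov models whose hidden state never returns to a value it has left. Such models can have correlations at all distances, so irreducibility is needed in Theorem 3.

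### 6.3 Counting Solutions

The possible words of a hidden Markov model form a regular language, whose indicator is a finite-state model. Theorem 1 therefore also classifies, for each fixed model, the counting problem of [16]: the number of possible sequences that satisfy given equalities.

Similarly, fix a finite monoid $D$. A finite automaton reads $u\#v$ and checks that $u$ and $v$ have the same product in $D$. Apply Lemma 1 and Theorem 2 to its transition matrices, treating the matrix of $\#$ as a function of arity zero. It follows that counting the solutions of a single equation over any fixed finite monoid is polynomial or #P-complete.

## 7 Discussion

We have classified exact inference under arbitrary equalities for all fixed finite-state models with algebraic weights. Only the simple factors of the model's algebra, and the sets of them that are linked, affect the answer.

The degree of the polynomial algorithm may depend on the model, and we give no time bound for the procedure of Section 5. The hardness results concern exact probabilities and do not exclude approximation or other ways of sampling. For example, a stationary symmetric two-state chain that keeps its state with probability $2/3$ is #P-hard by Theorem 3. Its normalizing constant is nevertheless a ferromagnetic Ising partition function, which can be approximated in randomized polynomial time [10]. A classification of finite-state models for approximate sampling is left open.
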